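\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Elitist resampling traps Dikin--Langevin annealing\\ at the vertices of a polyhedron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interacting Dikin--Langevin optimizer of Chok and Petzinna moves several particles inside a polyhedron and periodically resamples them, always retaining the best one. We ask whether this interaction preserves the global convergence of simulated annealing, and show that it does not. Under every cooling schedule, each vertex that is a sharp local minimizer captures the whole ensemble forever with positive probability. If such a vertex exists and the global minimizers are interior, slow logarithmic cooling fails almost surely, although it succeeds for a single diffusion. Capture sets in at a positive temperature, which we determine in high dimension. At a simple vertex the critical inverse temperature is asymptotic to $\tau d/u_N^2$, where $\tau$ is the time between resamplings and $u_N$ is the speed of an $N$-particle system on the line. Beyond this threshold the ensemble converges to the vertex geometrically, at a rate that we obtain in closed form.
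\end{abstract}

\section{Introduction}
Many problems in design and planning ask for the global minimum of a nonconvex function under linear constraints. We consider
\[
 f_*=\min_{x\in U}f(x),\qquad U=\{x\in\R^d:\ a_i\cdot x\le b_i,\ i=1,\dots,K\},
\]
where $U$ is compact with nonempty interior $U^\circ$ and $f$ is $C^2$ near $U$. Simulated annealing follows the distributions $\rho_\beta\propto e^{-\beta f}\one_U$ as $\beta$ grows. Its main guarantee is that slow enough cooling finds the global minimum, whatever the landscape \cite{GH,HS}.

Chok and Petzinna \cite{CP} anneal with a diffusion whose noise is shaped by the logarithmic barrier, so that it never reaches $\partial U$. They run several copies, resample them at regular intervals, and always keep the best copy. In their experiments this improves reliability. Each ingredient looks harmless: the diffusion has invariant law $\rho_\beta$, and keeping the best individual is the usual way to make a genetic algorithm converge. It is therefore natural to ask whether their combination still finds the global minimum when it is cooled slowly. To our knowledge this question has not been studied.

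This paper first shows that the answer is no, for every cooling schedule and every ensemble of at least two particles (Theorem~\ref{thm:trap}). We next show that under slow cooling the failure can be almost sure (Theorem~\ref{thm:slow}). We then locate, in high dimension, the temperature at which a vertex becomes a trap, and compute the speed at which it attracts the ensemble (Theorem~\ref{thm:critical}). All three theorems hold both for the exact diffusion and for the Euler--Maruyama scheme of \cite{CP}.

\section{Background}
\subsection{Dikin--Langevin Dynamics}
Let $s_i(x)=b_i-a_i\cdot x$, $J=-\sum_i\log s_i$, $H=\nabla^2J$ and $C=H^{-1}$. The Dikin--Langevin SDE is
\begin{equation}\label{eq:sde}
 dX_t=\big(-C\nabla f+\beta^{-1}\nabla\!\cdot C\big)(X_t)\,dt+\sqrt{2C(X_t)/\beta}\,dB_t .
\end{equation}
Here $\nabla\!\cdot C=-2C\sum_i\sigma_ia_i/s_i$, where the numbers $\sigma_i=a_i^\top Ca_i/s_i^2$ lie in $[0,1]$ and sum to $d$. Solutions stay in $U^\circ$ for all time \cite[Theorem 1]{CP}.

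Write $\|u\|_x^2=u^\top H(x)u$, and let $\|\cdot\|_x^*$ be the dual norm. Since $\|\sum_i\lambda_ia_i/s_i\|_x^*\le|\lambda|$ for $\lambda\in\R^K$, we have
\begin{equation}\label{eq:geom}
 |a_i\cdot u|\le s_i(x)\|u\|_x,\qquad \|\nabla\!\cdot C\|_x\le2\sqrt d,\qquad \|\nabla J\|_x^*\le\sqrt K .
\end{equation}
In particular, the ellipsoid $\{x':\|x'-x\|_x\le1\}$ lies in $U$. If $\|x'-x\|_x\le1/2$, the norms at $x$ and $x'$ agree within a factor of $2$.

\subsection{The Interacting Optimizer}
Fix $\tau>0$, a number of particles $N$, and a schedule $\beta_k\in(0,\infty)$. All particles start at a point $x_0\in U^\circ$. Generation $k\ge1$ has two steps.
\begin{enumerate}
\item \emph{Move.} The particles move independently at inverse temperature $\beta_k$, and arrive at $X_k^{(1)},\dots,X_k^{(N)}$. A \emph{diffusion move} solves \eqref{eq:sde} for time $\tau$. An \emph{Euler move} takes $R$ Euler--Maruyama steps of size $h=\tau/R$, rejecting any step that leaves $U^\circ$.
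\item \emph{Selection.} A particle with the smallest value of $f$, the \emph{elite}, is retained. The other $N-1$ particles are drawn with replacement, with probabilities proportional to $\exp(-f(X_k^{(n)}))$.
\end{enumerate}
With Euler moves this is Algorithm 2 of \cite{CP}, with the temperature held fixed between resamplings. Unless stated otherwise, $N\ge2$ and either type of move is allowed. The ensemble \emph{converges to} $v$ if $\max_n|X_k^{(n)}-v|\to0$.

A vertex $v$ is \emph{sharp} if $\nabla f(v)\cdot(x-v)>0$ for all $x\in U\setminus\{v\}$. This is the first-order sufficient condition for a local minimum. A vertex is \emph{simple} if exactly $d$ constraints are active there.

\subsection{Related Methods}
\textit{Barrier diffusions.} Equation \eqref{eq:sde} is the mirror Langevin diffusion \cite{ZPFP} with mirror map $J$. Recent work on such diffusions, and on sampling in the log-barrier metric, concerns convergence to a fixed target without selection \cite{CKP,GSTY}.

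\textit{Genetic algorithms} converge to the global optimum under elitism when the best point is preserved and mutations reach near-optimal points with probability bounded below \cite{Ru96}. Cerf \cite{Ce} proved annealing theorems for large enough populations on finite spaces. The closest precedent for our negative result is due to Rudolph \cite{Ru01}. He showed that an elitist algorithm can be trapped with positive probability if its step-size rule shrinks the mutations too fast. In our setting there is no step-size rule, the elite itself keeps moving, and the underlying diffusion has the correct equilibrium. Trapping arises from a competition between selection and diffusion, and it has a critical temperature.

\textit{Branching-selection systems} on the line travel at a deterministic speed \cite{BD,BG}. Berestycki and Zhao \cite{BZ} showed that the same speed governs certain multidimensional systems. The theory of evolution strategies uses a similar reduction to one dimension, together with scale invariance, to study geometric rates of convergence \cite{Be,AH}. We use this reduction too. Here, however, the direction of selection depends on the relative sizes of all $d$ slacks, and the threshold is determined by how those sizes evolve.

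\section{Main Results}
\subsection{Trapping at a Vertex}
We first record what happens without interaction. Part (i) below is the classical argument of Holley and Stroock \cite{HS}, applied to \eqref{eq:sde}. Let $\osc f=\max_Uf-f_*$.

\begin{proposition}\label{prop:single}
Consider a single particle with diffusion moves.
\begin{enumerate}
\item[(i)] If $\beta_k=c\log(k+1)$ with $0<c<1/\osc f$, then $f(X_k)\to f_*$ in probability.
\item[(ii)] If $\inf_k\beta_k>0$, there is a constant $A$ such that $\Pp(\dist(X_k,\partial U)\le t/k)\le At$ for all $t>0$ and $k\ge1$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:single}. Both conclusions fail once a second particle is added.

\begin{theorem}\label{thm:trap}
Let $v$ be a sharp vertex. There are $\beta_*<\infty$ and $c>0$ with the following property. For every schedule with $\liminf_k\beta_k>\beta_*$, every $x_0$ and every neighborhood $\mathcal V$ of $v$, with positive probability $X_k^{(n)}\in\mathcal V$ for all $k\ge1$ and all $n$, and
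\[
 \max_n|X_k^{(n)}-v|=O\Big(\exp\Big(-c\sum_{j\le k}\beta_j^{-1/2}\Big)\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:trap}. The idea is that near $v$ a move changes $f-f(v)$ by a \emph{relative} amount, with mean at most of order $\beta^{-1}$ and fluctuations of order $\beta^{-1/2}$. The choice of the elite depends only on ranks. It therefore turns these fluctuations into a drift towards $v$ that does not weaken as $v$ is approached.

If $v$ is not a global minimizer, Theorem~\ref{thm:trap} shows that no schedule with $\beta_k\to\infty$ guarantees success. This remains true if the optimizer reports the best of all the points $X_k^{(n)}$ seen so far.

\subsection{Slow Cooling}
Slow cooling gives the ensemble time to find the trap.

\begin{theorem}\label{thm:slow}
Suppose that all global minimizers of $f$ lie in $U^\circ$ and that some vertex is sharp. There are $c_0,\delta_0>0$ such that, if $\beta_k\to\infty$ and $\beta_k\le c_0\log k$ for large $k$, then almost surely
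\[
 \#\big\{k\le m:\ \min_nf(X_k^{(n)})\le f_*+\delta_0\big\}=o(\sqrt m)\qquad\text{as }m\to\infty.
\]
\end{theorem}

The proof is in Appendix~\ref{app:slow}. Take diffusion moves and $\beta_k=c\log(k+1)$ with $c$ small. Then one particle converges in probability to the global minimum, while the best of $N$ interacting particles is near-optimal in a vanishing fraction of the generations.

\subsection{The Critical Temperature}
Define the \emph{reference system} as follows. There are $N$ particles on $\R$, and each takes an independent standard Gaussian step in every generation. Selection retains the lowest particle and draws the other $N-1$ uniformly with replacement. This system moves downwards at a deterministic speed $u_N$. We show in Appendix~\ref{app:critical} that
\begin{equation}\label{eq:uN}
 \frac1{2\sqrt\pi}\le u_N\le\sqrt{2\log2},\qquad u_2=\frac1{2\sqrt\pi}\sum_{j\ge1}2^{-j}\sqrt j\approx0.380 .
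\end{equation}

\begin{theorem}\label{thm:critical}
Fix $N\ge2$, $\theta>0$, $\varepsilon>0$ and, for Euler moves, $R$. There is $d_0$, depending only on these, such that the following holds for $d\ge d_0$ and all $U$, $f$, $\tau$ and $x_0$. Let $v$ be a simple sharp vertex, and use the constant inverse temperature
\[
 \beta=\theta\beta_c,\qquad \beta_c=\frac{\tau d}{u_N^2}.
\]
\begin{enumerate}
\item[(i)] If $\theta<1$, the ensemble converges to $v$ with probability zero.
\item[(ii)] If $\theta>1$, it converges to $v$ with positive probability. Almost surely on this event, for each $n$, every limit point of $\frac dk\log|X_k^{(n)}-v|$ lies within $\varepsilon$ of
\[
 -u_N^2\,\frac{\sqrt{1+8\theta}-3}{2\theta}.
\]
\end{enumerate}
\end{theorem}

The threshold does not involve $f$ or $K$. In particular, it does not depend on the depth of the well around $v$. By \eqref{eq:uN}, $\beta_c\le4\pi\tau d$ for every $N$, so a larger ensemble does not remove the trap.

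The proof is in Appendix~\ref{app:critical}, and the following heuristic explains the formula. Put $\gamma=\sqrt{2\theta}$. After rescaling the active slacks and time, the logarithms $y_i=\log s_i$ behave like solutions of
\[
 dy_i=\Big(1-\gamma\,\frac{s_i}{(d^{-1}\sum_js_j^2)^{1/2}}\Big)dt+\sqrt2\,dB_i .
\]
In a travelling wave of velocity $-w$, the slacks follow a Gamma law with shape $1+w$. Its second moment is consistent with the equation exactly when
\begin{equation}\label{eq:w}
 (1+w)(2+w)=\gamma^2,\qquad\text{that is,}\qquad w=\tfrac12\big(\sqrt{1+8\theta}-3\big).
\end{equation}
The wave moves towards the vertex when $\theta>1$. The proof does not take a mean-field limit. It bounds the speed from each side with a Lyapunov function.

\begin{remark}[The role of the elite]
Take diffusion moves, a constant $\beta$ and a simple vertex $v$, in any dimension. Let $\Theta=\sum_n\prod_is_i(X^{(n)})^{-1/2}$, with the product over the active constraints. As the particles approach $v$, a move multiplies the expectation of $\Theta$ by $e^{-\tau d/(4\beta)}+o(1)$; see Part 2 of Appendix~\ref{app:critical}. Selection multiplies it by at most $2+o(1)$. If all $N$ particles were drawn with the weights $e^{-f}$, this second factor would be $1+o(1)$.

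A nonnegative supermartingale cannot tend to infinity. Hence convergence to $v$ has probability zero whenever $\beta<\tau d/(4\log2)$. Without the elite, it has probability zero at every constant temperature.
\end{remark}

\section{Applications}
\subsection{A Nonconvex Benchmark}
The experiments in \cite{CP} minimize $\sum_{i=1}^{10}g(x_i)$ over $[-1,1]^{10}$, where $g(t)=t^2-\cos(6\pi t^2)$. Since $g'(1)=2>0$, no corner of this box is sharp. Our results are thus consistent with the improvement reported there.

Now shrink the box to $[-0.99,0.99]^{10}$. The global minimum is still $-10$, attained at the origin. However, $g'(0.99)<0$, so all $2^{10}$ corners are sharp, with objective value about $0.5$. Theorems~\ref{thm:trap} and~\ref{thm:slow} both apply.

\subsection{Local Convergence at Fixed Temperature}
The same mechanism is useful when $v$ is the desired minimizer, as in a linear program with a unique solution. By Proposition~\ref{prop:single}(ii), independent diffusions approach $v$ no faster than $1/k$, however they are cooled. By Theorem~\ref{thm:trap}, two interacting particles approach it geometrically with positive probability, with no cooling at all. The rate in Theorem~\ref{thm:critical} is largest when $w=\sqrt2$. In high dimension, the best constant choice is therefore $\beta=(2+3/\sqrt2)\beta_c$, which gives the exponential rate $(6-4\sqrt2)u_N^2/d$ per generation.

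\section{Conclusion}
The Dikin geometry places the boundary at infinite distance, and the diffusion drifts away from it at a speed proportional to the temperature. Elitist selection pushes towards a sharp vertex at a speed proportional to the square root of the temperature. At low temperature selection wins. This gives geometric local convergence, and it destroys the global guarantee of annealing.

Two questions remain open. We have located the threshold only at simple vertices and for large $d$; at a degenerate vertex it should depend on the tangent cone. We also do not know whether, for a linear objective at a low fixed temperature, the ensemble reaches the optimal vertex with probability one.

\appendix
\section{Proof of Theorem~\ref{thm:trap}}\label{app:trap}
\begin{proof}
The constants $c,A>0$ may change from line to line. They do not depend on the positions or on $\beta\ge1$.

\textbf{Part 1}: We describe the geometry near $v$. Put $F=f-f(v)$ and $\ell(x)=\nabla f(v)\cdot(x-v)$. Sharpness gives $\ell\asymp|x-v|$ on $U$. Since $\ell\ge0$ on the Dikin ellipsoid at $x$, we have $\|\nabla\ell\|_x^*\le\ell(x)$.

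Choose $r>0$ so that, on $U^\circ\cap B(v,r)$,
\[
 F\asymp\ell,\qquad \nabla f(x)\cdot(x-v)\ge F(x)/2,\qquad \|x-v\|_x\le\sqrt K .
\]
The active normals span $\R^d$, and their slacks are $O(|x-v|)$. On this set we therefore have
\begin{equation}\label{eq:local}
 C(x)\preceq AF(x)^2I,\qquad \frac{F(x)}{2\sqrt K}\le\|\nabla f(x)\|_x^*\le AF(x).
\end{equation}
For a small $\delta>0$, let $W=\{x\in U^\circ\cap B(v,r):F(x)<\delta\}$. Set $\hat F=F$ on $W$ and $\hat F=\delta$ elsewhere. Then $\hat F\le A\ell$ on $U^\circ$, and $\hat F\le F$ on $U^\circ\cap B(v,r)$. For $x\in W$, the ellipsoid $E_x=\{x':\|x'-x\|_x\le1/2\}$ lies in $B(v,r)$, and $F\asymp F(x)$ on it.

\textbf{Part 2}: We estimate one move. Let $X'$ and $X''$ be independent moves from $x\in W$, and put $\epsilon=\beta^{-1/2}$. We claim that, for small $\delta$ and $\epsilon$,
\begin{equation}\label{eq:move}
 \E\hat F(X')\le(1+A\epsilon^2)F(x),\qquad \E\min\{\hat F(X'),\hat F(X'')\}\le(1-c\epsilon)F(x).
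\end{equation}
Let $G$ be the event that the path, or every Euler proposal, stays in $E_x$. On $E_x$ the drift has $\|\cdot\|_x$-norm at most $A(\delta+\epsilon^2)$, and the noise coefficient is of order $\epsilon$. Doob's inequality with fourth moments gives $\Pp(G^c)\le A\epsilon^4$.

Let $M$ be the sum, or stochastic integral, of $\nabla f/F(x)$ against the noise term. It is stopped at the first exit from $E_x$, with the exiting Euler proposal included. By \eqref{eq:local},
\[
 \E M=0,\qquad \E M^2\ge c\epsilon^2,\qquad \E M^4\le A\epsilon^4 .
\]
On $G$ we have $F(X')\le F(x)(1+M+Z)$ for some $Z\ge0$ with $\E Z\le A\epsilon^2$. For diffusion moves this is It\^o's formula, since the drift of $f$ satisfies
\[
 -(\|\nabla f\|^*)^2+\epsilon^2\big(\nabla f\cdot(\nabla\!\cdot C)+\tr(C\nabla^2f)\big)\le A\epsilon^2F .
\]
For an Euler step driven by a standard Gaussian vector $g$, the Taylor remainder is at most $AF^2\big((\|\nabla f\|^*)^2+\epsilon^2(1+|g|^2)\big)$. For small $\delta$, its first part is absorbed by the descent term $-h(\|\nabla f\|^*)^2$. This gives the same bound.

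Throughout $U^\circ$, the drift and volatility of $\ell$ are at most $A\ell$, because $\|\nabla\ell\|^*\le\ell$. Hence $\E\ell(X')^2\le A\ell(x)^2$ for both types of move. By Cauchy--Schwarz, the variable $\one_{G^c}(|M|+\hat F(X')/F(x))$ has mean at most $A\epsilon^2$. After adding it to $Z$, the bound $\hat F(X')\le F(x)(1+M+Z)$ holds everywhere. This proves the first inequality in \eqref{eq:move}.

For the second, let $Y=M'-M''$ be the difference of the two independent copies of $M$. H\"older's inequality gives
\[
 \E\min\{M',M''\}=-\tfrac12\E|Y|\le-\tfrac12(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\le-c\epsilon ,
\]
which dominates the $O(\epsilon^2)$ error.

\textbf{Part 3}: We construct a supermartingale for the ensemble. Let $m_k$ and $\bar m_k$ be the minimum and the average of $\hat F(X_k^{(n)})$ over $n$, and put $\Phi_k=m_k+\bar m_k$. Suppose that all $X_k^{(n)}$ lie in $W$, and let $\epsilon=\beta_{k+1}^{-1/2}$. Write $\E_k$ for expectation given the history up to these positions.

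The elite has weight at least $1/N$. It therefore receives a second copy with probability at least $1-(1-1/N)^{N-1}\ge1/2$. The weights decrease with $F$, so each random draw has expected $F$-value at most $\bar m_k$. By \eqref{eq:move},
\[
 \E_km_{k+1}\le(1-c\epsilon/2+A\epsilon^2)m_k,\qquad
 \E_k\bar m_{k+1}\le(1+A\epsilon^2)\Big(\bar m_k-\frac{\bar m_k-m_k}N\Big).
\]
Since $\Phi_k=2m_k+(\bar m_k-m_k)$, adding these bounds gives $\E_k\Phi_{k+1}\le(1-c\epsilon)\Phi_k$ whenever $\beta_{k+1}$ exceeds some $\beta_*$.

Suppose that $\beta_k>\beta_*$ for all $k>k_0$. Then $\Phi_k\exp(c\sum_{k_0<j\le k}\beta_j^{-1/2})$, stopped when a particle is first found outside $W$, is a nonnegative supermartingale for $k\ge k_0$. Let $\delta'\le\delta$. If some particle has $\hat F\ge\delta'$, then $\Phi_k\ge\delta'/N$. The maximal inequality now gives:
\begin{quote}
$(\ast)$ If $\hat F(X_{k_0}^{(n)})<\delta'/(4N)$ for all $n$, then with conditional probability at least $1/2$ we have $\hat F(X_k^{(n)})<\delta'$ for all $n$ and all $k\ge k_0$.
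\end{quote}
On this event the supermartingale converges almost surely, which gives the stated rate.

Finally, choose $\delta'$ so that $\{\hat F<\delta'\}\subset\mathcal V$. By ellipticity in $U^\circ$, a move lands in any given nonempty open set with positive probability. So with positive probability all particles satisfy $\hat F<\delta'/(4N)$ in generations $1,\dots,k_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:slow}}\label{app:slow}
\begin{proof}
Let $v$ be a sharp vertex, and use the notation of Appendix~\ref{app:trap}. Choose $\delta_0$ so that $\mathcal K=\{f\le f_*+\delta_0\}$ is a compact subset of $U^\circ$. Since $f>f(v)$ on $W$ and $v\notin\mathcal K$, this set is disjoint from $W$. Fix a closed ball $B\subset\{x\in U^\circ:\hat F(x)<\delta/(4N)\}$.

There is $\Lambda$ such that, for large $\beta$, a move from any $x\in\mathcal K$ ends in $B$ with probability at least $e^{-\Lambda\beta}$. For Euler moves, require each of the $R$ Gaussian steps to land in $B$. For diffusion moves, add a bounded drift that steers the path along the segment from $x$ to the center of $B$. By Girsanov's theorem this costs relative entropy $O(\beta)$, uniformly in $x$. This is the usual small-noise lower bound.

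Let $\mathcal A_k$ be the event that the elite of generation $k$ lies in $\mathcal K$. Given $\mathcal A_k$, selection copies the elite into every slot with probability at least $N^{-(N-1)}$. All copies then land in $B$ with probability at least $e^{-N\Lambda\beta_{k+1}}$. By $(\ast)$, for large $k$,
\[
 \Pp(\mathcal A_k\text{ occurs and no later }\mathcal A_j\text{ occurs})\ge\tfrac12N^{-(N-1)}e^{-N\Lambda\beta_{k+1}}\,\Pp(\mathcal A_k).
\]
The events on the left are disjoint. With $c_0=1/(2N\Lambda)$, we obtain $\sum_kk^{-1/2}\Pp(\mathcal A_k)<\infty$. Hence $\sum_kk^{-1/2}\one_{\mathcal A_k}<\infty$ almost surely, and Kronecker's lemma finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:critical}}\label{app:critical}
\begin{proof}
Number the active constraints $1,\dots,d$, and rescale them so that $\ell=s_1+\dots+s_d$. This does not change $H$. We use $s=(s_1,\dots,s_d)$ as affine coordinates and put $y=(\log s_i)_{i\le d}$. Let
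\[
 \eta=\frac\tau\beta=\frac{u_N^2}{\theta d},\qquad \gamma=\sqrt{2\theta},\qquad p=\frac s{\sum_is_i},\qquad e=\frac p{|p|},
\]
and let $w>-1$ be given by \eqref{eq:w}. Note that $|p|\ge d^{-1/2}$. A bar denotes an average over $i\le d$.

Asymptotic notation in $d$ is uniform in $U$, $f$, $\tau$ and the starting point. Local estimates are asserted for starting points in a neighborhood $W_d$ of $v$. This neighborhood may depend on all the data, and we shrink it finitely many times.

\textbf{Part 1}: We divide time into cycles. At each selection, rank the particles from best to worst and put the elite in slot $1$. Fill each slot $n\ge2$ by inverting the cumulative weights at an independent uniform variable $V_n$. If all $V_n\le1/N$, every slot receives the elite, and we say that a \emph{cycle} ends.

Each cycle starts with all particles at one point. Its length $L$ is geometric with parameter $N^{-(N-1)}$ and is independent of the Gaussian noise. Put $\lambda=\eta\,\E L\asymp1/d$.

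The cycles of the reference system are i.i.d. Its lowest position $z_k$ therefore satisfies $z_k/k\to-u_N$ almost surely and in $L^1$, where $-u_N\E L$ is the mean displacement in a cycle. We now verify \eqref{eq:uN}.
\begin{itemize}
\item The elite is duplicated with probability at least $1/2$, and the minimum of two standard Gaussians has mean $-1/\sqrt\pi$. This gives the lower bound.
\item One generation multiplies the expected sum of $e^{-tz}$ over the particles by at most $2e^{t^2/2}$. Taking $t=\sqrt{2\log2}$ gives the upper bound.
\item For $N=2$, a cycle consists of two independent walks of length $L$ and ends at the lower one. Its mean displacement is $-\E\sqrt{L/\pi}$, and $\E L=2$.
\end{itemize}

\textbf{Part 2}: We expand one move. For fixed data, the increment of $y$ in a move has all moments bounded, uniformly over starting points in $U^\circ$. For diffusion moves, \eqref{eq:geom} shows that $y$ has bounded drift and volatility, so exponential moments are bounded too. An Euler proposal multiplies $s_i$ by $1+\sqrt{\sigma_i}Z$, where $Z$ is Gaussian with bounded mean and variance $2h/\beta$. The density of $Z$ at $z$ is at most $A/|z|$. Hence $\Pp(0<1+\sqrt{\sigma_i}Z<t)\le2At$ for $t\le1/2$, which controls the lower tail of the logarithm.

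Let $\Sigma=\diag(s)$. The inactive slacks are bounded below near $v$. As $s\to0$ with the data fixed,
\[
 \Sigma H\Sigma=I+O(|s|^2),\qquad \Sigma^{-1}C\nabla f=O(|s|),\qquad \Sigma^{-1}\nabla\!\cdot C=2\cdot\one+O(|s|).
\]
Use $\Sigma(\Sigma H\Sigma)^{-1/2}$ as the square root of $C$; this does not change the law of a move. As the starting point tends to $v$, the increment of $y$ converges in probability, and hence in every $L^q$, to
\[
 \eta\one+\sqrt{2\eta}\,\xi\quad\text{(diffusion)},\qquad
 \sum_{r=1}^R\log\big(1+2\eta/R+\sqrt{2\eta/R}\,g_r\big)\quad\text{(Euler)}.
\]
Here $\xi$ and the $g_r$ are standard Gaussian vectors, and functions act coordinatewise. An Euler term is omitted if any of its arguments is nonpositive.

In the Euler case, put $\xi=R^{-1/2}\sum_rg_r$ and $\zeta=(\eta/R)\sum_r(\one-g_r^2)$. In the diffusion case, put $\zeta=0$. Expand the logarithm to second order on the event $\max_r\|g_r\|_\infty\le d^{1/4}$. The complement has probability at most $2Rde^{-\sqrt d/2}$, and the logarithms have moments polynomial in $d$, so its contribution is negligible. Thus, in a cycle started in $W_d$, the increment of slot $n$ in generation $j$ is
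\[
 \Delta_{jn}=\eta\one+\sqrt{2\eta}\,\xi_{jn}+\zeta_{jn}+\varrho_{jn},
 \qquad \Big\|\sum_{j\le L}\sum_{n}\|\varrho_{jn}\|_\infty\Big\|_{L^6}=O\Big(\Big(\frac{\log d}d\Big)^{3/2}\Big).
\]
The coordinates of $\zeta_{jn}$ are independent, centered, and subexponential on the scale $1/d$.

\textbf{Part 3}: We analyze one cycle started at $y$. A \emph{lineage} is any sequence of slots $(n_1,\dots,n_j)$ with $j\le L$. Let $D$ and $S$ be the sums of the $\Delta$'s and of the $\xi$'s along it. Write $\tilde O(a)$ for an error whose maximum over all lineages has $L^2$ norm at most $a$ times a power of $\log d$. For a fixed vector $u$ and a fixed symmetric matrix $Q$, with $\|Q\|_1=\sum_{i,i'}|Q_{ii'}|$, we have
\begin{equation}\label{eq:lineage}
\begin{aligned}
 \|D\|_\infty^3&=\tilde O(d^{-3/2}),\\
 u\cdot D&=j\eta\,u\cdot\one+\sqrt{2\eta}\,u\cdot S+\tilde O(|u|/d),\\
 D^\top QD&=2j\eta\tr Q+\tilde O\big(\|Q\|_{\rm HS}/d+\|Q\|_1d^{-3/2}\big).
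\end{aligned}
\end{equation}
To see this, bound each error by a sum of absolute values over all $NL$ pairs $(j,n)$, and use that $L$ has all moments. For the last line, $D-\sqrt{2\eta}S$ has supremum norm $\tilde O(1/d)$. Moreover, $S^\top QS-j\tr Q$ is bounded by the sum of the $(NL)^2$ terms $|\xi^\top Q\xi'-\E\xi^\top Q\xi'|$. Each of these has $L^2$ norm at most $\sqrt2\|Q\|_{\rm HS}$.

Apply \eqref{eq:lineage} with $u=p$ and $Q=\diag(p)$, and use $|p|\ge d^{-1/2}$. With probability $1-o(1)$, simultaneously for all lineages,
\[
 \sum_ip_i\exp(D_i)=1+2j\eta+\sqrt{2\eta}\,|p|\,\big(e\cdot S+o(1)\big).
\]
The left side is the value of $\ell$ at the particle divided by its value at the start of the cycle. Also, $F/\ell\to1$ at $v$. After shrinking $W_d$, the particles are therefore ranked by $e\cdot S+o(1)$, and their weights are $1/N+o(1)$.

Drive a reference system with the steps $e\cdot\xi_{jn}$ and the same uniform variables. Consider the smallest gap between two of its particles just before a selection in the cycle. This gap is almost surely positive, and its law does not depend on $d$ or $y$. By induction over the generations, the two systems have the same genealogy with probability $1-o(1)$.

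From now on, $D$ and $S$ refer to the lineage that survives the cycle. Let $S^0$ be the sum of the $\xi$'s along the surviving lineage of the reference system. That lineage is independent of the components of the noise orthogonal to $e$. Hence $\E S^0=-u_N(\E L)e$. With a fresh standard Gaussian $g_0$, the vector
\[
 \tilde S=S^0-(e\cdot S^0)e+\sqrt L\,g_0e
\]
has law $\mathcal N(0,LI)$ given $L$. This construction makes sense for every starting point in $U^\circ$.

For starting points in $W_d$ we have $\Pp(S\ne S^0)=o(1)$. Cauchy--Schwarz then gives $\E\,u\cdot(S-S^0)=o(|u|)$ and $\E|S-\tilde S|^2=o(d)$. Since $\sqrt{2\eta}\,u_N=\eta\gamma\sqrt d$, we conclude that
\begin{align}
 \E\,u\cdot D&=\lambda\,u\cdot(\one-\gamma\sqrt d\,e)+o(|u|d^{-1/2}),\label{eq:first}\\
 \E\,D^\top QD&=2\lambda\tr Q+o\big(\|Q\|_{\rm HS}d^{-1/2}+\|Q\|_1/d\big),\qquad \E\|D\|_\infty^3=o(1/d),\label{eq:second}\\
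 \E|D-\sqrt{2\eta}\,\tilde S|^2&=o(1).\label{eq:couple}
\end{align}

\textbf{Part 4}: We show that for $\theta>1$ the ensemble approaches $v$ at least as fast as claimed. Fix $w_1\in(0,w)$. Define $\delta\in(0,1)$ and $\alpha\in[1/3,1/2]$ by
\[
 (1-\delta)\gamma^2=(1+w_1)(2+w_1),\qquad \alpha=\frac{1+w_1}{3+2w_1},
\]
and set
\[
 \psi(y)=\alpha\log\bar s+(1-\alpha)\,\overline{\log(s_i+\delta\bar s)} .
\]
By Jensen's inequality, $\log\delta\le\psi-\log\bar s\le\log2$.

Each logarithm in $\psi$ has the form $\log\sum_jc_j\exp(y_j)$ with $c_j>0$. Its gradient is a probability vector $\pi$, and its Hessian is $\diag(\pi)-\pi\pi^\top$. Its third derivative in a direction $D$ is at most $8\|D\|_\infty^3$ in absolute value. For $\log\bar s$ we have $\pi=p$. For $\log(s_i+\delta\bar s)$ we have $\pi=t_i\mathbf e_i+(1-t_i)p$, where $t_i=s_i/(s_i+\delta\bar s)$ and $\mathbf e_i$ is the $i$th basis vector. It follows that
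\[
 0\preceq\nabla^2\psi\preceq\diag(\nabla\psi),\qquad \|\nabla^2\psi\|_{\rm HS}\le|\nabla\psi|\le2|p|,\qquad \|\nabla^2\psi\|_1\le2,
\]
and that $\tr\nabla^2\psi\le1-(1-\alpha)\overline{t_i^2}$.

Put $z=\gamma\sqrt d\,|p|\ge\gamma$. Then $\gamma\sqrt d\,e\cdot p=z$ and $\gamma\sqrt d\,e_i=(\gamma^2/z)\,s_i/\bar s$. Since $t_is_i/\bar s\ge s_i/\bar s-\delta$,
\[
 \gamma\sqrt d\,e\cdot\nabla\psi\ge\alpha z+(1-\alpha)\Big[\frac{(1-\delta)\gamma^2}z+z(1-\bar t)\Big].
\]
For $t\in[0,1]$ we also have
\[
 2-t^2-z(1-t)=1+(1-t)\big(2-z-(1-t)\big)\le1+\tfrac14(2-z)_+^2 .
\]
Let $z_0=2+w_1$, so that $(1-\alpha)(1+w_1)=\alpha z_0$. Taylor's formula, \eqref{eq:first} and \eqref{eq:second} give
\begin{align*}
 \frac{\E\psi(y+D)-\psi(y)}\lambda
 &\le\alpha(2-z)+(1-\alpha)\Big[1+\frac{(2-z)_+^2}4-\frac{(1-\delta)\gamma^2}z\Big]+o(z)\\
 &=-w_1-\alpha\frac{(z-z_0)^2}z+(1-\alpha)\frac{(2-z)_+^2}4+o(z).
\end{align*}
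The two middle terms have a nonpositive sum, because $z_0\ge2$ and $2\alpha\ge1-\alpha$. For $z\ge2z_0$ their sum is at most $-\alpha z/4$, which absorbs the error $o(z)$. Thus, uniformly on $W_d$,
\begin{equation}\label{eq:upper}
 \E\psi(y+D)-\psi(y)\le-\lambda\big(w_1-o(1)\big).
\end{equation}

\textbf{Part 5}: We prove a matching bound in the other direction, for every $\theta>0$. Fix $w_2>w$ and put $\kappa=1+w_2>0$. We compare $y$ with $d$ independent stationary solutions of
\[
 d\tilde y_i=(\kappa-\tilde s_i)\,dt+\sqrt2\,d\tilde B_i,\qquad \tilde s_i=\exp(\tilde y_i).
\]
Each $\tilde s_i$ has the Gamma law with shape $\kappa$ and rate $1$, so $\E\tilde s_i^2=\kappa(\kappa+1)>\gamma^2$.

During a cycle, run these diffusions for time $\eta L$. Take the total increment of $\tilde B$ to be $\sqrt\eta\,\tilde S$, and fill in its path with an independent Brownian bridge. Given the past, the law of $(L,\tilde S)$ is always the same. The values of $\tilde y$ at the ends of cycles therefore form a stationary ergodic Markov chain, whose invariant law has independent coordinates.

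The increment of $\omega=y-\tilde y$ in a cycle is
\[
 \omega'-\omega=D-\sqrt{2\eta}\,\tilde S-\mathcal I,\qquad \mathcal I=\int_0^{\eta L}\big(\kappa\one-\tilde s(t)\big)\,dt .
\]
Define
\[
 \mathsf r(\tilde y)=\frac1d\sum_i\E\Big[\,|\mathcal I_i-\eta L(\kappa-\tilde s_i)|+\mathcal I_i^2\ \Big|\ \tilde y\Big].
\]
Stationarity gives $\E|\tilde s_i(t)-\tilde s_i(0)|=O(\sqrt t+t)$, and hence $\E\,\mathsf r(\tilde y)=O(\eta^{3/2})=o(\lambda)$.

For $\vartheta\in(0,1)$, let $\mathcal G$ be the set of $\tilde y$ satisfying
\[
 \overline{\tilde s_i^2}-\Big(\vartheta\,\overline{\tilde s_i^4}\Big)^{1/2}\ge\gamma^2\exp(2\vartheta).
\]
By the law of large numbers, we can fix $\vartheta$ so small that $\Pp(\tilde y\in\mathcal G)\to1$ as $d\to\infty$.

We measure the lower tail of $\omega$ by an optimized certainty equivalent \cite{BT}. Let $\phi$ vanish on $(-\infty,0]$ and satisfy $\phi'(t)=\min\{t/\vartheta,1\}$ for $t>0$. Set
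\[
 \chi(\omega)=\max_{m\in\R}\Big[m-\vartheta^{-1}\,\overline{\phi(m-\omega_i)}\Big].
\]
This function is $1$-Lipschitz in the supremum norm, and $\chi(\omega)\le\max_i\omega_i+1$.

Let $m$ be a maximizer, and put $\pi_i=\phi'(m-\omega_i)/(\vartheta d)$. The first-order condition says that $\pi$ is a probability vector. It is supported on $\{i:\omega_i<m\}$, and it satisfies $\pi_i\le1/(\vartheta d)$ and $|\pi|\le(\vartheta d)^{-1/2}$. The same condition shows that at most $\vartheta d$ indices have $\omega_i\le m-\vartheta$. Using this $m$ as a candidate at $\omega'$ gives
\begin{equation}\label{eq:chi}
 \chi(\omega')\ge\chi(\omega)+\pi\cdot(\omega'-\omega)-\frac{|\omega'-\omega|^2}{2\vartheta^2d}.
\end{equation}

Suppose that $\tilde y\in\mathcal G$. We have $s_i=\tilde s_i\exp(\omega_i)$. Discarding the indices with $\omega_i\le m-\vartheta$ and applying Cauchy--Schwarz gives
\[
 \overline{s_i^2}\ge\exp(2m-2\vartheta)\Big(\overline{\tilde s_i^2}-\big(\vartheta\,\overline{\tilde s_i^4}\big)^{1/2}\Big)\ge\gamma^2\exp(2m).
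\]
For every $i$ in the support of $\pi$, it follows that
\[
 \gamma\sqrt d\,e_i\le s_i\exp(-m)\le\tilde s_i .
\]
Hence $\pi\cdot(\tilde s-\gamma\sqrt d\,e)\ge0$ on $\mathcal G$. Off $\mathcal G$, this quantity is at least $-\gamma\vartheta^{-1/2}$. Now take expectations in \eqref{eq:chi}, and use \eqref{eq:first}, \eqref{eq:couple} and $\E\tilde S=0$. For cycles started in $W_d$,
\begin{equation}\label{eq:lower}
 \E[\chi(\omega')-\chi(\omega)\mid y,\tilde y]\ge-\lambda\big(w_2+o(1)\big)-\lambda\gamma\vartheta^{-1/2}\one_{\mathcal G^c}(\tilde y)-2\vartheta^{-2}\mathsf r(\tilde y).
\end{equation}
The last two terms have stationary mean $o(\lambda)$.

\textbf{Part 6}: We pass to long times. Let $Y_l$ and $\tilde Y_l$ be the values of $y$ and $\tilde y$ after $l$ cycles. By Part 2, the increments of $\psi(Y_l)$ and of $\chi(Y_l-\tilde Y_l)$ have bounded second moments, wherever the ensemble is. Their martingale parts are therefore $o(l)$ almost surely. By Borel--Cantelli, so are $\|\tilde Y_l\|_\infty$ and the largest displacement of $y$ within cycle $l$. The number of generations in $l$ cycles is asymptotic to $l\,\E L$. Finally, both $\psi(y)$ and $\max_iy_i$ differ from $\log|x-v|$ by a bounded amount.

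If the ensemble converges to $v$, all late cycles start in $W_d$. Sum \eqref{eq:lower} over the cycles and apply the ergodic theorem to $\tilde Y_l$. Almost surely on the event of convergence,
\[
 \liminf_{k\to\infty}\frac1k\log|X_k^{(n)}-v|\ge-\eta\big(w_2+o(1)\big).
\]
If $\theta<1$, then $w<0$ and we may choose $w_2<0$. For large $d$ the right side is positive, which is impossible in a compact domain. This proves (i).

If $\theta>1$, summing \eqref{eq:upper} shows that, almost surely on the same event, the upper limit is at most $-\eta(w_1-o(1))$. Choose $w_1$ and $w_2$ close to $w$. Since $\eta d=u_N^2/\theta$, this gives the rate in (ii).

It remains to show that convergence has positive probability. Take $d$ so large that the right side of \eqref{eq:upper} is at most $-2c$ for some $c>0$. The martingale part $M_l$ of $\psi(Y_l)$ has bounded conditional variances. Doob's inequality on dyadic blocks gives a number $t$, independent of the starting point, such that
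\[
 \Pp(M_l\le t+cl\text{ for all }l)\ge1/2 .
\]
Start a cycle so close to $v$ that $\{\psi\le\psi(Y_0)+t\}\subset W_d$. On the displayed event, induction shows that every cycle starts in $W_d$ and that $\psi(Y_l)\le\psi(Y_0)+t-cl$. The ensemble then converges to $v$. From any $x_0$, the first cycle ends at such a starting point with positive probability.
\end{proof}

\section{Proof of Proposition~\ref{prop:single}}\label{app:single}
\begin{proof}
\textbf{Part 1}: We prove (i). On a bounded Lipschitz domain, the uniform law satisfies $\operatorname{Var}(g)\le A\,\E[\dist(x,\partial U)^2|\nabla g|^2]$ \cite{BS}. Also, $C\succeq K^{-1}\dist(x,\partial U)^2I$. The diffusion \eqref{eq:sde} never reaches the boundary, and it is reversible for $\rho_\beta$ with Dirichlet form $\beta^{-1}\int\nabla g^\top C\nabla g\,d\rho_\beta$. Comparing $\rho_\beta$ with the uniform law shows that its spectral gap is at least $A^{-1}\beta^{-1}e^{-\beta\osc f}$. Along the schedule, this is at least a constant times $k^{-a}$ for some $a<1$.

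Let $\mu_k$ be the law of $X_k$, and let $\mathcal D_k=\|d\mu_k/d\rho_{\beta_k}-1\|_{L^2(\rho_{\beta_k})}$. Since $\rho_{\beta_k}/\rho_{\beta_{k+1}}=1+O(1/k)$ uniformly,
\[
 \mathcal D_{k+1}\le\exp(-k^{-a}/A)\big((1+A/k)\mathcal D_k+A/k\big).
\]
Hence $\mathcal D_k\to0$ if $\mathcal D_1<\infty$. In general, $\mu_1$ has a density by ellipticity, and it can be approximated in total variation by laws with bounded densities. Thus $\|\mu_k-\rho_{\beta_k}\|_{\rm TV}\to0$. Since $\rho_\beta$ concentrates on the near-optimal points as $\beta\to\infty$, (i) follows.

\textbf{Part 2}: We prove (ii). Let
\[
 \Psi(x)=\sum_{i=1}^K\frac{s_i(x_0)}{s_i(x)}=K+\nabla J(x)\cdot(x-x_0).
\]
Since $C\nabla(\partial_jJ)=\mathbf e_j$, we have $\nabla\!\cdot(C\nabla\partial_jJ)=0$. The generator of \eqref{eq:sde} therefore maps $\Psi$ to
\[
 -\nabla f\cdot(x-x_0)-\nabla f^\top C\nabla J+\beta^{-1}\big(2d+\nabla J\cdot(\nabla\!\cdot C)\big).
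\]
By \eqref{eq:geom}, this is bounded uniformly along the schedule. Localization and Fatou's lemma give $\E\Psi(X_k)\le Ak$. Since $\Psi(x)\ge A^{-1}/\dist(x,\partial U)$, Markov's inequality proves (ii).
\end{proof}

\end{document}
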